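# Why RMPflow? A Classification of Exact and Continuous Rules for Fusing Motion Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow fuses task-space acceleration policies by passing a force and an inertia matrix up a tree of task maps. We ask which other fusion rules are possible. We consider rules that compute one acceleration, for every full-rank collection of tasks, from arbitrary leaf data and the affine relations between root and leaf accelerations. We require that a rule be *exact*, meaning that it realizes the outputs of its subtrees whenever they do not conflict, and that it be *continuous* in the task maps. No cost function, linearity, or differentiability is assumed. We prove that these rules are precisely the balances of strictly monotone restoring forces transported by Jacobian transposes. We then prove a dichotomy for lossless continuous messages. Either summarizing $K$ leaves on a scalar node takes at least $K$ numbers in the worst case, for every $K$, or all forces are polynomials of bounded degree. If any four leaves on a scalar node can be summarized by three numbers, then the rule is RMPflow in every dimension, with possibly asymmetric inertia. On an $m$-dimensional node, messages for arbitrarily many leaves need at least $m(m+3)/2$ numbers. For $m\ge2$, only RMPflow with symmetric inertia attains this bound.

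**Note to Practitioners.** Designers often wish to replace the weighted least squares inside a multi-task controller with scalar confidences, robust penalties, or smoothed strict priorities. This paper shows what such changes cost if the controller must still obey compatible tasks exactly and respond continuously to the kinematics. An acceleration and a scalar confidence cannot summarize a subtree in two or more dimensions. Strict priorities cannot be kept. Robust penalties can be used, but they rule out exact single-pass evaluation with messages of fixed size. The only alternatives that retain such messages are polynomial versions of RMPflow, which we describe. The results concern one control instant and do not address closed-loop stability.

**Index Terms:** Operational space control, acceleration control, Riemannian motion policies, Gauss's principle, message passing.

## I. Introduction

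In this work, we classify the rules that fuse task-space acceleration policies exactly and continuously, and we show that RMPflow [1] has the shortest messages among them.

When tasks are compatible, operational space control [3] says what to do: find a joint acceleration that realizes all of them. When they conflict, a trade-off is needed. One line of work builds on Gauss's principle of least constraint [4] and uses weighted least squares. Another ranks the tasks in a strict hierarchy [5]. A third optimizes a product of general distributions over actions [9].

Riemannian Motion Policies (RMPs) [2] belong to the first line. Each desired acceleration is paired with a state-dependent matrix. Cheng et al. [1] showed that such pairs can be propagated through a tree of task maps in one backward pass. The result does not depend on how the tree is arranged, and each message has a size independent of the number of leaves below it. Later frameworks changed the leaf dynamics or corrected the root acceleration, but kept matrix-weighted fusion at their core [6], [7], [8].

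These constructions leave a basic question unanswered. The motivation for RMPs is that a policy must carry more than its desired acceleration in order to be combined consistently. But why should the extra information be a matrix, and why should it enter through least squares? A different rule might need less information, or offer richer trade-offs for the same price.

We answer this question from two requirements. A rule is *exact* if it realizes the outputs of its subtrees whenever one acceleration can realize them all. It is *continuous* if its output depends continuously on the Jacobians and bias accelerations while the tasks together have full rank. The leaves may carry any data, and the rule must be defined for robots of every dimension.

These requirements force a generalized Gauss's principle. Each leaf acts through a monotone force, forces are transported by Jacobian transposes, and the output is the acceleration at which they balance. If the rule also has lossless continuous messages of bounded size, then the forces are polynomials of odd degree. Degree one is RMPflow, with at most $m^2+m$ numbers on an $m$-dimensional node. Every other exact and continuous rule needs at least $\binom{m+4}{4}-1$. Thus the inertia matrix, its transformation law, and the correction $\dot J\dot q$ can all be derived from properties of the computation.

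The proofs adapt ideas from axiomatic theories of aggregation and from the theory of sufficient statistics. Section V explains what is borrowed from each.

## II. Fusion of Motion Policies

As in [1], the robot is controlled through its generalized acceleration $a=\ddot q\in\mathbb R^d$. At a given instant, a task map $x=x(q)$ induces an affine map between accelerations,

$$\ddot x=\varphi(a)=Ja+b,\qquad b=\dot J\dot q. \tag{1}$$

Composing task maps composes these affine maps.

### A. Notation

A *library* is a nonempty set of *descriptors* $D$, each with a dimension $m_D\ge1$. A descriptor is whatever a leaf supplies at the current instant. It may be an RMP, a cost function, or the parameters of a network, and it may include the leaf's position and velocity.

A *leaf* on $\mathbb R^d$ is a descriptor together with an affine map $\mathbb R^d\to\mathbb R^{m_D}$. We write it as $D(Ja+b)$, and call it *idle* if $J=0$. A *profile* is a finite multiset of leaves,

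$$P=\sum_{i=1}^K D_i(J_ia+b_i).$$

A tree determines a profile by composing the maps from its root to its leaves. We write $P+Q$ for the union of multisets and $nP$ for $n$ copies of $P$. For an affine map $\psi$ into $\mathbb R^d$, the *pullback* $\psi^*P$ is obtained by precomposing every leaf map with $\psi$.

A profile is *regular* if $\bigcap_i\ker J_i=\{0\}$, and *scalar* if $d=1$.

### B. Fusion Rules

A *fusion rule* $r$ assigns an acceleration $r(P)\in\mathbb R^d$ to each regular profile $P$ on $\mathbb R^d$, for every $d\ge1$. In particular, its output does not depend on the arrangement of the tree.

Allowing any descriptor to be attached through any affine map is natural when targets and obstacles move. The moving task map

$$x=x_0+J(q-q_0)+(t-t_0)c+\tfrac12(t-t_0)^2b$$

realizes any leaf state together with any pair $(J,b)$ in $\ddot x=Ja+b$. The root state is not a separate input to $r$. It can be reduced to zero by passing to a uniformly moving frame, which leaves accelerations unchanged.

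**Definition 1.** A fusion rule is *admissible* if it has the following two properties.

1. **Exactness.** Let $P_1,\dots,P_n$ be regular, let $\psi_1,\dots,\psi_n$ be affine, and suppose $P=\sum_j\psi_j^*P_j$ is regular. If some $a$ satisfies $\psi_j(a)=r(P_j)$ for all $j$, then $r(P)=a$.
2. **Continuity.** For each fixed list of descriptors, $r(P)$ is continuous in $(J_i,b_i)_{i=1}^K$ on the set where $P$ is regular.

Exactness is the prescription of operational space control, applied to subtrees as well as leaves. It contains coordinate invariance, since for invertible $\psi$ it gives

$$r(\psi^*P)=\psi^{-1}(r(P)). \tag{2}$$

Continuity lets an individual task pass through a singularity without a jump in the output, provided the whole profile stays regular.

### C. Messages

Two regular profiles $P,P'$ on $\mathbb R^m$ are *interchangeable* if

$$r(\psi^*P+Q)=r(\psi^*P'+Q)$$

for every affine $\psi:\mathbb R^d\to\mathbb R^m$ and every regular $Q$ on $\mathbb R^d$.

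**Definition 2.** The *message length* $N_K(m)$ is the least $N$ with the following property. For each list of $K$ descriptors, there is a continuous map from the regular choices of $(J_i,b_i)_{i=1}^K$ on $\mathbb R^m$ into $\mathbb R^N$, such that profiles with equal images are interchangeable. We set $N(m)=\sup_KN_K(m)$.

If a single-pass algorithm computes $r$, and its $m$-dimensional nodes send $N$ numbers that depend continuously on the maps below them, then $N(m)\le N$. The definition lets the receiver know the descriptors for free, which only strengthens our lower bounds. Some regularity of the encoding is necessary, since otherwise one real number could store all the data.

## III. From Gauss's Principle to Force Balance

### A. Motivating Example

Suppose a scalar node minimizes $\sum_{i=1}^Kc(J_ia+b_i)$. For $c(y)=y^2$, the sum is a quadratic, and two coefficients tell the parent all it needs. For $c(y)=y^4$, four coefficients suffice. For the robust penalty $c(y)=\sqrt{1+y^2}$, no short summary is apparent. We will see that all three rules are admissible, and that the last needs at least $K$ numbers under every continuous encoding.

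### B. Restoring Force Laws

A map $g:\mathbb R^m\to\mathbb R^m$ is *restoring* if, for every $b$ and every $u\ne0$, the function

$$t\mapsto\langle g(b+tu),u\rangle$$

is strictly increasing and takes both signs. The first condition is strict monotonicity: $\langle g(x)-g(y),x-y\rangle>0$ for $x\ne y$. A restoring map need not be continuous or a gradient. One may think of $g(y)$ as the force needed to impose the acceleration $y$ on a leaf.

Given a restoring law $g_D$ for each descriptor, the *force* of a profile is

$$g_P(a)=\sum_iJ_i^\top g_{D_i}(J_ia+b_i). \tag{3}$$

Forces add, and for $\psi(a)=Aa+c$ we have $g_{\psi^*P}=A^\top g_P\circ\psi$. A point $a^*$ is a *balance point* of a map $g$ if

$$\langle g(a),a-a^*\rangle\ge0\quad\text{for all }a. \tag{4}$$

This is Minty's formulation of a zero of a monotone map [15]. For continuous monotone $g$, it is equivalent to $g(a^*)=0$.

For example, any selection of subgradients of a finite, strictly convex, coercive cost is restoring. The balance point then minimizes the total cost.

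### C. RMPflow and Its Polynomial Extensions

Take

$$g_D(y)=M_D(y-a_D),\qquad M_D+M_D^\top\succ0. \tag{5}$$

Then $g_P(a)=Ma-f$, where

$$M=\sum_iJ_i^\top M_{D_i}J_i,\qquad f=\sum_iJ_i^\top M_{D_i}(a_{D_i}-b_i),$$

and the balance point is $M^{-1}f$. These are the `pullback` and `resolve` operations of [1]. We say that a rule *is RMPflow* if it is given by laws of the form (5). An RMP with a singular symmetric inertia can be represented by a definite leaf on a smaller task space, or by an idle leaf if its inertia is zero.

More generally, let the $g_D$ be strictly monotone polynomial maps of degree at most $k$. They are restoring, because a strictly increasing polynomial is unbounded in both directions. Formula (3) does not raise the degree. Each node can therefore send the $m\binom{m+k}{m}$ coefficients of its force, and the root solves $g_P(a)=0$. On a scalar edge, a child force $\sum_jc_jy^j$ contributes the coefficients

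$$c'_l=J^{l+1}\sum_{j\ge l}\binom jl c_j\,b^{j-l}$$

to its parent. For fixed $k$ and bounded node dimensions, the backward pass takes time linear in the size of the tree. When $k\ge3$, a task can stiffen as its acceleration error grows.

## IV. Theoretical Analysis of Fusion Rules

We show that the constructions of Section III exhaust the possibilities, in three steps.

1. **Representation:** Every admissible rule is a force balance.
2. **Compression:** Only polynomial forces allow messages of bounded length.
3. **Uniqueness:** Only RMPflow has messages of quadratic length.

The proofs of Theorems 1 and 2 are in Appendices A and B.

### A. Representation

**Theorem 1.** *For any family of restoring laws $g_D$, the force of each regular profile has a unique balance point, and selecting it defines an admissible rule. Conversely, every admissible rule arises in this way.*

Definition 1 mentions neither forces nor the addition of numerical quantities. Both the sum and the Jacobian transpose in (3) are conclusions. One consequence is that no task can be protected against sufficiently many opposing tasks.

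**Corollary 1.** *For an admissible rule, any profile $P$ and any regular profile $Q$ on the same space satisfy $r(P+nQ)\to r(Q)$ as $n\to\infty$.*

### B. Compression

**Theorem 2.** *Let $r$ be admissible, with force laws $g_D$ as in Theorem 1. Exactly one of the following holds.*

*(a) $N_K(m)\ge K-m+1$ for all $K\ge m\ge1$.*

*(b) Every $g_D$ is polynomial, and the largest degree $k$ is finite and odd. In this case, for every $m$,*

$$\binom{m+k+1}{m}-1\;\le\;N(m)\;\le\;m\binom{m+k}{m}. \tag{6}$$

*Moreover, if $N_K(1)<K$ for even one $K$, then (b) holds with $k+1\le N_K(1)$.*

There is no intermediate regime, such as messages growing like $\log K$ or $\sqrt K$. Also, compression on scalar nodes alone determines the form of the forces in all dimensions. Applying the theorem to a library with one descriptor shows that copies of a single nonpolynomial leaf already force (a).

### C. Uniqueness

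**Theorem 3.** *For an admissible rule, the following are equivalent.*

*(i) The rule is RMPflow.*

*(ii) $N_4(1)\le3$.*

*(iii) $N(m)<\binom{m+4}{4}-1$ for some $m\ge1$.*

*Furthermore, every admissible rule satisfies $N(m)\ge m(m+3)/2$. For each $m\ge2$, equality holds if and only if the rule is RMPflow with symmetric inertia matrices.*

*Proof.* RMPflow has $N(1)\le2$, so (i) implies (ii) and (iii). Under (ii), Theorem 2 gives an odd $k\le2$. Under (iii), case (a) is excluded, and (6) excludes $k\ge3$. In both cases $k=1$, and a strictly monotone affine map has the form (5).

The general lower bound follows from (a) or (6), since $\binom{m+2}{2}-1=m(m+3)/2$. Symmetric RMPflow attains it by sending $f$ and the upper triangle of $M$.

Conversely, suppose equality holds for some $m\ge2$. Then (iii) holds, so the rule is RMPflow. Appendix B shows that the span $\mathcal F_m$ of one-leaf forces has dimension at most $N(m)$ and contains all gradients of quadratic polynomials. These gradients already form a space of dimension $m(m+3)/2$, so they are all of $\mathcal F_m$. Hence $J^\top M_DJ$ is symmetric for every $J$ with $m$ columns. Choosing the first two columns freely shows that $M_D$ is symmetric. ∎

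Thus an acceleration together with an inner product is a smallest possible summary of a subtree. The gap to other rules is already large in the dimensions used for manipulation.

| Admissible rule | $N(1)$ | $N(3)$ | $N(7)$ |
|---|---|---|---|
| RMPflow, symmetric inertia | 2 | 9 | 35 |
| RMPflow, general inertia | 2 | at most 12 | at most 56 |
| Any other rule | at least 4 | at least 34 | at least 329 |

## V. Existing Approaches in View of the Classification

### A. Related Approaches to Policy Fusion

The RMP papers [1], [2] construct a fusion rule and establish its algebraic properties. Theorem 3 supplies a converse. It also explains why the asymmetric inertias that arise in [1] need not break fusion: only the symmetric part has to be positive definite.

The frameworks in [6] and [7] use matrix-weighted fusion with different leaves. Geometric fabrics [8] add an energization step that depends explicitly on the root velocity, and that step lies outside our model. Composable energy policies [9] allow general costs. When those costs are finite, strictly convex, and coercive, their exact minimization is admissible, and Theorem 2 determines whether bounded messages exist.

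Lexicographic least squares [5] is exact but can jump at singularities. Corollary 1 shows that no modification can be both exact and continuous while keeping one task strictly above arbitrarily many others.

### B. Related Characterization Theorems

The closest precursor we know is Csiszár's axiomatic treatment of linear inverse problems [10]. He derives minimization of a sum of scalar functions from axioms that include consistency, distinctness, continuity, and locality, and he obtains least squares from further invariance axioms. Our setting has vector-valued leaves and no distinctness axiom, so forces may be discontinuous or nonconservative. Least squares is singled out here by message length.

The separation argument in Theorem 1 follows a method used for scoring rules by Young [11] and for scalar estimators by Barczy and Páles [12]. The latter assume that a combined estimate lies between its parts and that many repetitions overwhelm a single observation. We derive the corresponding properties from Definition 1. The symmetry arguments that do this are in the spirit of Archimedes' lever and Lagrange's pulleys. Order-independent fusion has also recently been characterized within a class of rules for probability densities [17].

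The dimension count in Theorem 2 adapts the Darmois–Koopman–Pitman argument for sufficient statistics [13]. The use of finite-dimensional function spaces invariant under shifts and scalings follows Dynkin [14]. Those results start from an additive log-likelihood. Here additivity is supplied by Theorem 1, and no smoothness of the forces is assumed.

## VI. Conclusion

Exactness and continuity force a fusion rule to be a balance of restoring forces. Lossless continuous messages of bounded length force those forces to be polynomial, and the shortest messages belong to RMPflow. The lower bounds concern exact single-pass computation, so they do not exclude approximate summaries or iterative solvers. Rules with hard constraints, which can be infeasible, and discontinuous hierarchies are not classified here. Whether the higher-degree rules are useful on robots remains to be tested.

## Appendix A: Proof of Theorem 1

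### A. Restoring Laws Define Admissible Rules

We begin with three elementary facts about a restoring map $g$ on $\mathbb R^m$.

*Local boundedness.* Let $|x-x_0|\le1/(2\sqrt m)$, and let $y$ range over the points $x_0\pm e_j$. Monotonicity gives $\langle g(x),y-x\rangle\le\langle g(y),y-x\rangle$. The right side is bounded. For a suitable $y$, the left side is at least $|g(x)|/(2\sqrt m)$. So $g$ is bounded near $x_0$.

*Strictness and uniqueness.* Let $a^*$ be a balance point. For $a\ne a^*$, apply (4) at the midpoint of $a$ and $a^*$ and use strict monotonicity. This gives

$$\langle g(a),a-a^*\rangle>0\qquad(a\ne a^*). \tag{7}$$

Two distinct balance points would contradict (7) at their midpoint.

*Limits.* Suppose $g_n\to g$ pointwise and, for each $x$, we have $\langle g_n(x),x-a_n\rangle\ge0$ for all large $n$. Then $a_n$ converges to a balance point of $g$. Indeed, if a subsequence satisfied $|a_n|\to\infty$ and $a_n/|a_n|\to u$, then $\langle g(x),u\rangle\le0$ for all $x$. This is impossible for a restoring map. So $a_n$ is bounded, and each of its limit points is the unique balance point.

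Now fix restoring laws $g_D$ and a regular profile $P$. Along a line with direction $u\ne0$, each leaf with $J_iu\ne0$ contributes a strictly increasing function that takes both signs. There is at least one such leaf, so $g=g_P$ is restoring.

*Existence.* We use the standard minimax argument. For points $x_1,\dots,x_s$ in the closed ball $B_n$ of radius $n$, put $A_{ij}=\langle g(x_i),x_i-x_j\rangle$. Then $A_{ij}+A_{ji}\ge0$, so $p^\top Ap\ge0$ for every probability vector $p$. By the minimax theorem for matrix games, some probability vector $p$ has $Ap\ge0$. The point $\sum_jp_jx_j\in B_n$ therefore satisfies (4) at each $x_i$.

By compactness, some $a_n\in B_n$ satisfies (4) at all points of $B_n$. The limit fact, with $g_n=g$, gives a balance point. Call it $r(P)$.

*Exactness.* If $P=\sum_j\psi_j^*P_j$ and $\psi_j(a^*)=r(P_j)$ for all $j$, then

$$\langle g_P(a),a-a^*\rangle=\sum_j\langle g_{P_j}(\psi_j(a)),\psi_j(a)-r(P_j)\rangle\ge0.$$

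Hence $r(P)=a^*$.

*Continuity.* Let regular profiles $P^n$ have the descriptors of $P$ and maps $\varphi_i^n\to\varphi_i$. Put $a_n=r(P^n)$ and $a^*=r(P)$. Suppose that, along a subsequence, $|a_n-a^*|>2\delta>0$ and

$$u_n=\frac{a_n-a^*}{|a_n-a^*|}\to u.$$

Set $x_n=a^*+2\delta u_n$ and $y=a^*+\delta u$. By (4), $\langle g_{P^n}(x_n),u_n\rangle\le0$. By local boundedness, we may assume $g_{D_i}(\varphi_i^n(x_n))\to\xi_i$. Thus $\sum_i\langle\xi_i,J_iu\rangle\le0$.

Monotonicity between $\varphi_i^n(x_n)$ and $\varphi_i(y)$ gives, in the limit,

$$\langle\xi_i-g_{D_i}(\varphi_i(y)),J_iu\rangle\ge0.$$

Summing over $i$ yields $\langle g_P(y),u\rangle\le0$, which contradicts (7).

### B. Two Symmetry Lemmas

For the converse, let $r$ be admissible. Exactness gives $r(2P)=r(P)$. By (2), an invertible affine map that preserves a regular profile fixes its output.

Let $V$ be the real vector space of finitely supported functions that assign a vector in $\mathbb R^{m_D}$ to each pair $(D,b)$ with $b\in\mathbb R^{m_D}$. For a scalar profile $P=\sum_iD_i(b_i+tu_i)$, define $[P]\in V$ by

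$$[P] (D,b)=\sum_{i:\,(D_i,b_i)=(D,b)}u_i.$$

Then $[P+Q]=[P]+[Q]$, and every element of $V$ has the form $[P]$.

**Lemma 1.** *Let $Q$ be a scalar profile with $[Q]=0$. If $Q$ is regular, then $r(Q)=0$. If $P$ is a regular scalar profile with $r(P)=0$, then $r(P+Q)=0$.*

*Proof.* Group the leaves of $2Q$ by the pair $(D,b)$. Each group has the form $\sum_{j=1}^nD(b+tu_j)$, with $n\ge2$ and $\sum_ju_j=0$. On the nonzero vector space

$$Z=\Big\{(y_1,\dots,y_n)\in(\mathbb R^{m_D})^n:\ \sum_jy_j=0\Big\},$$

consider the profile $S=\sum_jD(b+y_j)$. It is regular and invariant under permutations of the $y_j$. The only point of $Z$ fixed by all permutations is $0$, so $r(S)=0$.

The group is the pullback of $S$ by $t\mapsto(tu_1,\dots,tu_n)$, which sends $0$ to $r(S)$. Applying exactness to all the groups gives $r(2Q)=0$ in the first case. Including two copies of $P$ gives $r(2P+2Q)=0$ in the second. ∎

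After a translation, the second assertion shows that adding idle leaves does not change the output of a regular scalar profile.

**Lemma 2.** *Regular scalar profiles satisfy $r(P+Q)\ge\min\{r(P),r(Q)\}$.*

*Proof.* Write $p=r(P)$ and $q=r(Q)$. We first show that $r(P+Q)\ne0$ when $p$ and $q$ are positive integers.

Let $\sigma_c(t)=2c-t$. By symmetry, $r(S+\sigma_c^*S)=c$ for every regular scalar $S$. Define $P_1=P$, and set $P_{j+1}=\sigma_1^*P_j$ for odd $j$ and $P_{j+1}=\sigma_0^*P_j$ for even $j$. By (2),

$$r(P_j)=\begin{cases}p-j+1,&j\text{ odd},\\ j-p,&j\text{ even}.\end{cases}$$

So $r(P_p)$ is $1$ for odd $p$ and $0$ for even $p$. We group the chain in two ways.

- The profiles $P_1,\dots,P_p$ split into the blocks $P_1+P_2,\ P_3+P_4,\dots$, with $P_p$ alone if $p$ is odd. Each block has output $1$.
- The profiles $P_2,\dots,P_p$ split into the blocks $P_2+P_3,\ P_4+P_5,\dots$, with $P_p$ alone if $p$ is even. Each block has output $0$.

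Construct $Q_1,\dots,Q_q$ in the same way, and let $T$ be the sum of both chains. The first grouping gives $r(T)=1$. If $r(P+Q)=0$, then the second grouping, together with the block $P_1+Q_1$, gives $r(T)=0$. This proves the claim.

For general $p$ and $q$, an affine change of coordinate now gives

$$r(P+Q)\ne x\quad\text{if } x<\min\{p,q\}\ \text{ and }\ \frac{p-x}{q-x}\in\mathbb Q. \tag{8}$$

Suppose $z=r(P+Q)<\min\{p,q\}$. By exactness, $p\ne q$. Let $Q^\lambda$ be the pullback of $Q$ by $t\mapsto q+\lambda(t-q)$. It has output $q$ for $\lambda>0$ and consists of idle leaves for $\lambda=0$.

As $\lambda$ runs from $0$ to $1$, the output $r(P+Q^\lambda)$ moves continuously from $p$ to $z$. It therefore takes every value $x\in(z,\min\{p,q\})$ at some $\lambda>0$. On this interval, $(p-x)/(q-x)$ is continuous and nonconstant, so it takes a rational value. This contradicts (8) for $P$ and $Q^\lambda$. ∎

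### C. Construction of the Forces

Consider the set

$$C=\{[P]:P\text{ is regular and scalar},\ r(P)>0\}\subset V.$$

It is nonempty, since outputs can be translated by (2). It is closed under addition by Lemma 2. It is closed under positive scaling, since pulling back by $t\mapsto\lambda t$ multiplies $[P]$ by $\lambda$ and divides $r(P)$ by $\lambda$. By Lemma 1, $0\notin C$.

The set $C$ is also *algebraically open*: for $c\in C$ and $w\in V$, we have $c+\lambda w\in C$ for all small $|\lambda|$. To see this, write $c=[P]$ with $r(P)>0$, and write $w=[Q]$. Let $Q_\lambda$ be the pullback of $Q$ by $t\mapsto\lambda t$. Then $r(P+Q_\lambda)$ is continuous in $\lambda$ and equals $r(P)$ at $\lambda=0$.

The algebraic Hahn–Banach theorem [16] states that a nonempty, convex, algebraically open subset of a real vector space that omits $0$ admits a linear functional strictly negative on it. Let $\Lambda$ be such a functional for $C$. It has the form

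$$\Lambda(w)=\sum_{(D,b)}\langle g_D(b),w(D,b)\rangle,$$

and this defines maps $g_D:\mathbb R^{m_D}\to\mathbb R^{m_D}$. With $g_P$ given by (3), every scalar profile satisfies $\Lambda([P])=g_P(0)$.

Now let $P$ be regular on $\mathbb R^d$, let $a^*=r(P)$, and let $a\ne a^*$. For $\psi(t)=a+t(a^*-a)$, the profile $\psi^*P$ is regular, and its output is $1$ by exactness. Hence

$$\langle g_P(a),a^*-a\rangle=\Lambda([\psi^*P])<0. \tag{9}$$

So $r(P)$ is a balance point of $g_P$.

It remains to check that $g_D$ is restoring. For $x\ne y$, the profile $D(a)+D(x+y-a)$ has output $(x+y)/2$ by symmetry. Applying (9) at $a=x$ gives $\langle g_D(x)-g_D(y),x-y\rangle>0$. For $u\ne0$, applying (9) to the scalar leaf $D(b+tu)$ on either side of its output shows that its force takes both signs. This proves Theorem 1. ∎

Corollary 1 follows from the limit fact, applied to $g_n=g_Q+g_P/n$ and $a_n=r(P+nQ)$.

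## Appendix B: Proof of Theorem 2

Let $\mathcal F_m$ be the linear span of the forces of one-leaf profiles on $\mathbb R^m$, with functions identified when they agree almost everywhere. We use this space only when $m=1$ or all $g_D$ are polynomial. In both cases its elements are measurable and locally bounded.

### A. Messages Determine Forces

**Lemma 3.** *Suppose $m=1$ or all $g_D$ are polynomial. Then interchangeable profiles on $\mathbb R^m$ have the same force almost everywhere.*

*Proof.* First let $m=1$. The forces $g_P$ and $g_{P'}$ are increasing, so they have at most countably many discontinuities. Suppose $g_P(t_0)<g_{P'}(t_0)$ at a common continuity point.

Take a non-idle scalar leaf with force $e$, and a continuity point $c$ with $e(c)\ne0$. Choose $\lambda\ne0$ such that

$$g_P(t_0)<-\lambda e(c)<g_{P'}(t_0).$$

Let $Q$ be the pullback of this leaf by $t\mapsto c+\lambda(t-t_0)$. Near $t_0$, the force of $P+Q$ is negative and the force of $P'+Q$ is positive. By (4), $r(P+Q)>t_0>r(P'+Q)$, so $P$ and $P'$ are not interchangeable.

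For polynomial forces on $\mathbb R^m$, apply this argument to the pullbacks along each line. It gives $\langle g_P(b)-g_{P'}(b),u\rangle=0$ for all $b$ and $u$. ∎

**Lemma 4.** *Under the same hypothesis, for $K\ge m$,*

$$N_K(m)\ge\min\{K-m+1,\ \dim\mathcal F_m\}.$$

*Proof.* Let $n$ be the right side. Choose smooth, compactly supported vector fields $\chi_1,\dots,\chi_n$ such that the linear map

$$Tf=\Big(\int\langle f,\chi_j\rangle\Big)_{j=1}^n$$

sends $\mathcal F_m$ onto $\mathbb R^n$.

Pulling a leaf with force $f$ back by $a\mapsto\lambda a$ gives the force $f_\lambda(a)=\lambda f(\lambda a)$. The curve $\lambda\mapsto Tf_\lambda$ is smooth for $\lambda>0$, because

$$(Tf_\lambda)_j=\lambda^{1-m}\int\langle f(s),\chi_j(s/\lambda)\rangle\,ds.$$

It tends to zero as $\lambda\to0$, because $f$ is locally bounded. Hence $Tf$ lies in the span of the tangent vectors of this curve. The tangent vectors of all such curves therefore span $\mathbb R^n$.

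Choose $n$ leaves and $n$ positive parameter values at which the tangent vectors are linearly independent. These leaves are not idle. Add $K-n\ge m-1$ fixed leaves so that the whole profile is regular.

Now vary the $n$ parameters. By the inverse function theorem, the map from the parameters to $T$ of the total force is injective on some open subset of $\mathbb R^n$. By Lemma 3, distinct points of this set give profiles that are not interchangeable. Any message map is thus a continuous injection of this set into $\mathbb R^N$. Invariance of domain gives $N\ge n$. ∎

### B. Finite Dimension Forces Polynomials

**Lemma 5.** *If $\dim\mathcal F_1=k+1<\infty$, then $k$ is odd and $\mathcal F_1$ consists of all polynomials of degree at most $k$. Every $g_D$ is polynomial, and the largest degree is $k$.*

*Proof.* The space $\mathcal F_1$ is invariant under translations and under the invertible operator $(Sf)(t)=2f(2t)$, since these operations are pullbacks. Being finite-dimensional, it is closed in the space of distributions. Taking limits of difference quotients shows that it is invariant under the derivative $\partial$.

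We have $\partial S=2S\partial$, so $\partial$ and $2\partial$ are similar operators on $\mathcal F_1$. All eigenvalues of $\partial$ are therefore zero, and $\partial^{k+1}=0$. By dimension, $\mathcal F_1$ is the space of polynomials of degree at most $k$.

An increasing function that agrees almost everywhere with a polynomial agrees with it everywhere. Consequently, for $g=g_D$ and all $b,u$,

$$t\mapsto\langle g(b+tu),u\rangle\ \text{ is a polynomial of degree at most }k. \tag{10}$$

Some leaf attains degree $k$. Its force is strictly increasing, so $k$ is odd.

Next, $g$ is continuous. Suppose $x_n\to x$ and $g(x_n)\to\xi$. Monotonicity gives $\langle g(x+tu)-\xi,u\rangle\ge0$ for $t>0$. By (10), we may let $t\to0$ and obtain $\langle g(x)-\xi,u\rangle\ge0$ for all $u$. So $\xi=g(x)$, and local boundedness gives continuity.

Assume for the moment that $g$ is smooth, and write $\partial_u=\sum_lu_l\partial_l$. Property (10) says that $\partial_u^{k+1}\langle g,u\rangle=0$ for all $u$. Differentiating this identity with respect to $u_j$ gives

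$$\partial_u^{k+1}g_j+(k+1)\,\partial_j\partial_u^k\langle g,u\rangle=0.$$

Applying $\partial_u$ removes the second term. Thus $\partial_u^{k+2}g_j=0$ for all $u$, and $g$ is a polynomial of degree at most $k+1$. For continuous $g$, apply this argument to its mollifications. They also satisfy (10) and converge locally uniformly to $g$, so the same conclusion holds.

Finally, let $h$ be the homogeneous part of $g$ of degree $k+1$. It is monotone, being the limit of $s^{-k-1}g(s\,\cdot)$ as $s\to\infty$. It is also even. Applying monotonicity to the pairs $(x,y)$ and $(-x,-y)$ gives

$$\langle h(x)-h(y),x-y\rangle=0.$$

Setting $y=0$ gives $\langle h(x),x\rangle=0$, and hence $\langle h(x),y\rangle=-\langle h(y),x\rangle$. So $h$ is linear. Since it is homogeneous of degree $k+1\ge2$, it vanishes. ∎

### C. The Two Cases

Suppose $\dim\mathcal F_1=\infty$. Lemma 4 gives $N_K(1)\ge K$ for all $K$. To pass to dimension $m$, place a scalar profile on the first coordinate and add one fixed non-idle leaf on each other coordinate. Pulling back to the first axis makes the added leaves idle, and idle leaves have zero force. A message for the enlarged profile is therefore a message for the scalar one. This gives $N_{K+m-1}(m)\ge N_K(1)\ge K$, which is (a).

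Suppose instead that $\dim\mathcal F_1=k+1$ is finite. Lemma 5 gives the polynomial structure in (b). Sending the coefficients of $g_P$ gives the upper bound in (6), and this bound excludes (a).

For the lower bound, pull a scalar force $f$ back by $a\mapsto\langle\ell,a\rangle$. The result is $f(\langle\ell,a\rangle)\ell$. Hence $\mathcal F_m$ contains $\langle\ell,a\rangle^j\ell$ for all $\ell$ and all $0\le j\le k$. Powers of linear forms span the homogeneous polynomials of each degree, so $\mathcal F_m$ contains the gradients of all polynomials of degree at most $k+1$. Lemma 4, with $K$ large, gives

$$N(m)\ge\dim\mathcal F_m\ge\binom{m+k+1}{m}-1.$$

Finally, if $N_K(1)<K$ for some $K$, then Lemma 4 gives $\dim\mathcal F_1\le N_K(1)$. So (b) holds with $k+1\le N_K(1)$. ∎
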